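# Noise bounds the macroscopic entropy and dimension of neuronal populations with linear synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Firing-rate models rest on the belief that the collective activity of many noisy neurons is simple. We prove a quantitative form of this belief for mean-field networks of $P$ populations. The synapses are linear and exponential, with time constant $\tau$, and each cell receives an independent white-noise current. For any neuron model and any coupling strength, the entropy $H$ of the macroscopic activity satisfies
$$2H\,(1+\tau H/P)^2\le \Gamma ,$$
where $\Gamma$ is a signal-to-noise ratio built from the synaptic weights, the voltage variances and the noise levels. This holds for every family of solutions with bounded second moments and uniformly integrable initial laws, and it is sharp over the class of neuron models.

Suppose also that external inputs are constant and that isolated neurons forget their initial state exponentially fast. We prove the latter for the McKean, Fitzhugh-Nagumo and Hodgkin-Huxley models at every positive noise level. The permanent regimes obeying a given bound then form a set whose dimension is at most the root $D$ of a similar cubic. This estimate is optimal over neuron models up to an absolute factor. On these regimes, any $n>2D$ generic temporal averages of the mean potentials satisfy exact closed firing-rate equations with a continuous nonlinearity.

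## Author Summary

A population of neurons has infinitely many statistical degrees of freedom, yet modelers describe it with a few variables. The usual justifications need slow synapses or a special neuron. We show that, with linear synapses, noise is enough. Each cell learns about the collective state only through a noisy current, and this limits how fast collective trajectories can separate. We compute the limit exactly. For cells with fading memory, the same mechanism bounds the number of variables needed to describe bounded long-term activity.

## Introduction

Since the work of Wilson and Cowan [2], large neuronal assemblies have been modeled by a few equations for averaged activities. Deriving such equations from spiking cells is a long-standing problem. Averaging methods apply when synapses are slow [3], and exact reductions exist for quadratic integrate-and-fire neurons with Lorentzian heterogeneity [4]. For noisy conductance-based cells, the mean-field limit is established [5], but it is infinite-dimensional. Rigorous results on its dynamics mostly concern Fitzhugh-Nagumo neurons in perturbative regimes or near equilibria [6–8].

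Galtier and Touboul [1] proposed a reduction for noisy McKean, Fitzhugh-Nagumo and Hodgkin-Huxley networks with linear synapses. It has one equation per population, and relies on an ansatz and on slow inputs and synapses. In their simulations it works well for the first two models, but fails for strongly coupled Hodgkin-Huxley cells. They also observed that noise simplifies the macroscopic dynamics, and suggested that the noise level could indicate how nonlinear a tissue is. Similar effects are known, from numerical and heuristic work, in globally coupled maps [9, 10].

These observations raise two questions. How complex can the macroscopic activity of a noisy network be? Does it obey finitely many closed equations when the synapses are neither weak nor slow?

We answer both in the setting of [1]. Theorem 1 bounds the entropy of bounded families of solutions with uniformly integrable initial laws, whatever the neuron model. Theorem 2 shows that the bound cannot be lowered. For neurons that forget exponentially fast under constant external input, Theorems 4 and 5 bound the dimension of the bounded permanent regimes and give exact firing-rate equations on them. Proposition 6 verifies the forgetting property for the three models of [1]. To our knowledge, no model-independent bound on the entropy or dimension of such networks was known.

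The closest precedents lie in two other fields. In fluid dynamics, viscosity bounds entropy and dimension through the trace formula [11–13]. Finite dimensionality for delay equations goes back to [14], and effective bounds in weighted history spaces appear in [15]. In communication theory, the instability that linear feedback can control through a Gaussian channel is tied to the capacity of that channel [16, 17]. Cubic equations related to ours give the feedback capacity of certain colored channels [18]. Here a nonlinear population plays the role of the encoder, with its voltage variance as transmitted power.

The Material and Methods section defines the networks and the quantities we estimate. The Results section states the theorems and proves the bounds, and the Discussion describes their limits. The appendices construct the extremal networks and treat the three classical neurons.

## Material and Methods

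### Neurons and networks

We take the mean-field equations of [1] as our starting point. A neuron of population $\alpha\in\{1,\dots,P\}$ has state $X^\alpha=(v^\alpha,Z^\alpha)$ and satisfies
$$
\begin{aligned}
dv^\alpha_t&=\big(F_\alpha(X^\alpha_t)+I^\alpha(t)+x^\alpha(t)\big)dt+\sigma_\alpha dW^\alpha_t,\\
dZ^\alpha_t&=G_\alpha(X^\alpha_t)\,dt+\Sigma_\alpha dB^\alpha_t .
\end{aligned}\tag{1}
$$
The coefficients are locally Lipschitz, solutions do not explode, and $\sigma_\alpha>0$. The matrix $\Sigma_\alpha$ may vanish. The synaptic current $x$ is generated by the mean potentials $m^\alpha(t)=\mathbb E v^\alpha_t$:
$$
x=J\nu,\qquad \tau\dot\nu=-\nu+m. \tag{2}
$$
Here $J$ is any real $P\times P$ matrix. We call $\nu$ the *macroscopic activity*. It is the mean potential averaged with the window $h_\tau(t)=\tau^{-1}e^{-t/\tau}\mathbf 1_{t>0}$.

Theorem 1 uses only one feature of (1): the neuron sees the current and the noise through their sum
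$$Y^\alpha_t=\int_0^t x^\alpha(s)\,ds/\sigma_\alpha+W^\alpha_t .$$
We therefore define a *general neuron* as a probability space $(\Omega_\alpha,\pi_\alpha)$ together with a process $v^\alpha_t(\omega,Y)$ that depends on $\omega\in\Omega_\alpha$ and on the path $Y$ up to time $t$. Its trajectories are assumed càdlàg almost surely under $\pi_\alpha\otimes\text{Wiener}$.

The variable $\omega$ collects the initial state, any random parameters and any channel noise. Resets, dendritic cables, long memory and time-dependent external inputs are all allowed. A *solution* consists of laws $\rho_\alpha\pi_\alpha$ for $\omega$, taken independent of $W^\alpha$, and a function $\nu$ satisfying (2) on $[0,\infty)$.

### Macroscopic entropy and signal-to-noise ratio

A family $\mathcal S$ of solutions is *admissible* if two conditions hold:

- $|\nu(t)|$ and $\mathbb E|v^\alpha_t|^2$ are bounded, uniformly over $\mathcal S$ and $t\ge0$;
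- for each $\alpha$, the densities $\rho_\alpha$ are uniformly integrable with respect to $\pi_\alpha$.

The second condition holds whenever the initial laws form a compact set in total variation. It prevents an unlimited amount of information from being written identically into all cells at time zero.

Let $s(T,\epsilon)$ be the largest number of members of $\mathcal S$ whose activities are pairwise more than $\epsilon$ apart in the supremum norm on $[0,T]$. The *macroscopic entropy* is defined as for topological entropy:
$$H(\mathcal S)=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\log s(T,\epsilon).$$
The *signal-to-noise ratio* is
$$
\Gamma(\mathcal S)=\limsup_{T\to\infty}\,\sup_{\mathcal S}\frac1T\int_0^T\gamma(t)\,dt,\qquad
\gamma(t)=\sum_{\alpha,\beta}\frac{J_{\alpha\beta}^2}{\sigma_\alpha^2}\operatorname{Var}(v^\beta_t).
$$

### Forgetting and permanent regimes

For the results on dimension we return to (1), with constant external inputs and a closed invariant state space. We assume the following property of isolated neurons.

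**(F)** For every $M$ there are $C,\kappa_0>0$ such that, for each population, every measurable current with $|x^\alpha|\le M$, all $s\le t$ and all states $X,X'$,
$$\mathbb E_{s,X}|X_t|^4\le C(1+|X|^4),$$
and, whenever $|f|\le 1+|\cdot|^2$,
$$|\mathbb E_{s,X}f(X_t)-\mathbb E_{s,X'}f(X_t)|\le C(1+|X|^2+|X'|^2)\,e^{-\kappa_0(t-s)}.$$

Fix $M$. Start a neuron from a fixed state at time $-L$ and drive it with a current bounded by $M$. By (F), its law at time $t$ converges as $L\to\infty$, uniformly in the current, in total variation weighted by $1+|X|^2$. The limit has bounded fourth moments and depends only on the history $\mathbf x_t=x(t+\cdot)|_{(-\infty,0]}$. We write $\mathcal N(\mathbf x_t)\in\mathbb R^P$ for the corresponding mean potentials.

A *permanent regime* is a solution $x:\mathbb R\to[-M,M]^P$ of
$$\tau\dot x=-x+J\mathcal N(\mathbf x_t). \tag{3}$$
We denote the set of these regimes by $\mathcal A_M$, and assume that it is not empty. For $0<\kappa<\kappa_0$, we measure histories with the norm
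$$\|\phi\|_\kappa^2=\int_0^\infty|\phi(-r)|^2e^{-2\kappa r}dr .$$

The part of the voltage variance explained by the state $r$ time units earlier is
$$\mathcal V^\beta(t,r)=\operatorname{Var}\big(\mathbb E[v^\beta_t\mid X^\beta_{t-r}]\big).$$
By (F), it is at most $Ce^{-2\kappa_0r}$. We set
$$
\gamma_\kappa(t)=\sum_{\alpha,\beta}\frac{J^2_{\alpha\beta}}{\sigma_\alpha^2}\Big(\mathcal V^\beta(t,0)+2\kappa\int_0^\infty e^{2\kappa r}\mathcal V^\beta(t,r)\,dr\Big),
$$
and define $\Gamma_\kappa$ from $\gamma_\kappa$ as above, with the supremum taken over $\mathcal A_M$. At fixed $M$, this number is bounded independently of $\tau$.

## Results

### The entropy of the macroscopic activity

**Theorem 1.** *Consider a network of general neurons coupled by (2). Every admissible family $\mathcal S$ satisfies*
$$2H(\mathcal S)\Big(1+\frac{\tau H(\mathcal S)}P\Big)^2\le\Gamma(\mathcal S). \tag{4}$$
*In particular, $H\le\Gamma/2$ and $H\le(P^2\Gamma/2\tau^2)^{1/3}$.*

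The proof builds one measure that gives every macroscopic trajectory a mass of roughly $e^{-H_*T}$ or more, where $H_*$ is the root of the cubic. It uses $N$ sample neurons, and the exponent does not depend on $N$. This cancellation is familiar from relative entropy estimates for mean-field limits [19]. Counting trajectories in an averaged distance follows [20].

*Proof.* Fix $\Gamma>\Gamma(\mathcal S)$. Let $H_*>0$ solve $2H_*(1+\tau H_*/P)^2=\Gamma$, and put $\lambda=H_*/P$. Take $T$ to be an integer so large that $\int_0^T\gamma\le\Gamma T$ for all members of $\mathcal S$. Constants denoted by $C$ depend neither on the member, nor on $T$, nor on $N$.

*Step 1: a common reference measure.* Take $N$ neurons in each population. Under $\mathbb P_0$, let the variables $\omega^{\alpha,j}\sim\pi_\alpha$ and the Brownian motions $Y^{\alpha,j}$ all be independent. Let $\bar v,\bar Y\in\mathbb R^P$ be the averages over $j$. For a continuous adapted process $b$, put
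$$\mathcal E(b)=\exp\Big(N\int_0^Tb\cdot d\bar Y-\frac N2\int_0^T|b|^2dt\Big).$$
Let $K_{\alpha\beta}=J_{\alpha\beta}/\sigma_\alpha$. To a member of $\mathcal S$ we associate $a=K\nu$ and the probability
$$\mathbb P=\mathcal E(a)\prod_{\alpha,j}\rho_\alpha(\omega^{\alpha,j})\;\mathbb P_0 .$$
By Girsanov's theorem, under $\mathbb P$ the neurons are independent copies of the mean-field neurons. Moreover, $\bar W_t=\sqrt N(\bar Y_t-\int_0^ta)$ is a standard Brownian motion in $\mathbb R^P$.

Define an estimate of $a$ by
$$d\hat a=\tau^{-1}(-\hat a+K\bar v)\,dt+2\lambda\,(d\bar Y-\hat a\,dt),\qquad\hat a(0)=0,$$
and let $\mathbb Q=\mathcal E(\hat a)\,\mathbb P_0$. This measure has mass at most one, and does not depend on the chosen member of $\mathcal S$.

*Step 2: the likelihood ratio.* Put $e=\sqrt N(\hat a-a)$ and $f=\sqrt N\,K(\bar v-m)$. Under $\mathbb P$, independence gives $\mathbb E|f_t|^2=\gamma(t)$. Since $\tau\dot a=-a+Km$, we have
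$$de=-(2\lambda+\tau^{-1})\,e\,dt+\tau^{-1}f\,dt+2\lambda\,d\bar W,$$
$$\ell:=\log\frac{\mathcal E(a)}{\mathcal E(\hat a)}=-\int_0^Te\cdot d\bar W+\frac12\int_0^T|e|^2dt .$$
We apply Itô's formula together with
$$2e\cdot f\le(1+\tau\lambda)|e|^2+(1+\tau\lambda)^{-1}|f|^2 .$$
This gives
$$\frac12\frac d{dt}\mathbb E|e|^2\le-\frac{1+3\tau\lambda}{2\tau}\,\mathbb E|e|^2+\frac{\gamma(t)}{2\tau(1+\tau\lambda)}+2P\lambda^2 .$$
The choice of $\lambda$ yields the identity
$$\frac\Gamma{2\tau(1+\tau\lambda)}+2P\lambda^2=\frac{1+3\tau\lambda}{\tau}\,H_* .$$
Integrating, and using $|e(0)|^2\le CN$, we obtain
$$\frac12\,\mathbb E\int_0^T|e|^2dt\le H_*T+CN. \tag{5}$$

*Step 3: each trajectory carries mass.* Let $\bar\nu(t)=\int_0^th_\tau(t-s)\bar v_s\,ds$. Then
$$\mathbb E\int_0^T|\bar\nu-\nu|^2dt\le C(1+T/N).$$
Fix $\delta,\eta\in(0,1)$ and consider the event
$$A=\Big\{\int_0^T|\bar\nu-\nu|^2dt\le\eta T\Big\}\cap\big\{\rho_\alpha(\omega^{\alpha,j})\le L\text{ for all }\alpha,j\big\}.$$
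Choose $N$ large, and then $L$ large by uniform integrability. Then $\mathbb P(A)\ge1-\delta$ for all members and all large $T$.

By (5) and the Itô isometry, $\mathbb E[\ell\mathbf 1_A]\le H_*T+O(\sqrt T)$. Jensen's inequality now gives
$$\mathbb Q(A)\ge L^{-NP}\,\mathbb E[e^{-\ell}\mathbf 1_A]\ge(1-\delta)L^{-NP}\exp\Big(-\frac{H_*T+O(\sqrt T)}{1-\delta}\Big). \tag{6}$$

*Step 4: the events overlap little.* Take members that are pairwise more than $\epsilon$ apart on $[0,T]$. Their activities are uniformly bounded and uniformly Lipschitz. Consider those whose events contain a given sample point, and single out one of them, $\nu_0$. Each of the others satisfies $\int_0^T|\nu-\nu_0|^2\le4\eta T$.

Call an interval $[k,k+1]$ bad for $\nu$ if $|\nu-\nu_0|>\epsilon/2$ somewhere on it. A bad interval contributes at least some $c(\epsilon)>0$ to the integral. So there are at most $\varrho T$ bad intervals, where $\varrho=4\eta/c(\epsilon)$. We take $\eta$ small enough that $\varrho<1/2$.

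By the Arzelà–Ascoli theorem, the possible restrictions of activities to a unit interval can be partitioned into $n(\epsilon)$ cells of diameter at most $\epsilon$. Two members with the same bad intervals, and the same cells on those intervals, are within $\epsilon$ of each other. They therefore coincide.

Hence a sample point lies in at most
$$\sum_{k\le\varrho T}\binom Tk n(\epsilon)^k\le e^{\vartheta T}$$
of the events, where $\vartheta\to0$ as $\eta\to0$ at fixed $\epsilon$. Summing (6) over the members, and recalling that $\mathbb Q$ has mass at most one, we find
$$\limsup_{T\to\infty}\frac1T\log s(T,\epsilon)\le\vartheta+\frac{H_*}{1-\delta}.$$
Let $\eta\to0$, $\delta\to0$, $\epsilon\to0$ and $\Gamma\downarrow\Gamma(\mathcal S)$. ∎

The bound is optimal, even among smooth neurons with fading memory.

**Theorem 2.** *Let $P\ge1$, $\tau>0$ and $H\ge0$, and let $\Gamma>2H(1+\tau H/P)^2$. There is a network (1)–(2) with smooth coefficients, two recovery variables and property (F), which has an admissible family satisfying $\Gamma(\mathcal S)\le\Gamma$ and $H(\mathcal S)\ge H$.*

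The proof is in Appendix A. Together, the two theorems identify the supremum of the macroscopic entropy at a given signal-to-noise ratio: it is the root of the cubic.

### The response of a noisy population

We now assume (F). The next lemma replaces the ansatz of [1]. Its estimate is a weighted fluctuation–response inequality of Cramér–Rao type (compare [21]). We consider one population and drop its index.

**Lemma 3.** *Let $0<\kappa<\kappa_0$. To each history $\mathbf x$ bounded by $M$ corresponds a kernel $R_{\mathbf x}$ such that*
$$\sigma^2\int_0^\infty R_{\mathbf x}(r)^2e^{2\kappa r}dr\le\mathcal V(0,0)+2\kappa\int_0^\infty e^{2\kappa r}\mathcal V(0,r)\,dr. \tag{7}$$
*The map $\mathbf x\mapsto R_{\mathbf x}$ is uniformly continuous from $\|\cdot\|_\kappa$ to $L^2(e^{2\kappa r}dr)$. Uniformly over such histories,*
$$\mathcal N(\mathbf x')-\mathcal N(\mathbf x)=\int_0^\infty R_{\mathbf x}(r)(\mathbf x'-\mathbf x)(-r)\,dr+o(\|\mathbf x'-\mathbf x\|_\kappa). \tag{8}$$

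*Proof.* Let $\mathcal N_L(\mathbf x)$ be the mean potential at time $0$ of a neuron started from a fixed state at time $-L$. For bounded $\phi$ on $[-L,0]$, write $W(\phi)=\int\phi\,dW$. Girsanov's theorem gives
$$\mathcal N_L(\mathbf x+\phi)=\mathbb E\big[v_0\exp\big(W(\phi)/\sigma-|\phi|_{L^2}^2/2\sigma^2\big)\big].$$
The first derivative of $\mathcal N_L$ is therefore
$$\sigma^{-1}\mathbb E[v_0W(\phi)]=:\int_0^LR^L_{\mathbf x}(r)\phi(-r)\,dr .$$
The second derivative is $\sigma^{-2}\mathbb E[v_0(W(\phi)W(\phi')-\langle\phi,\phi'\rangle)]$, which is at most $C|\phi|_{L^2}|\phi'|_{L^2}$ in absolute value. Hence $\mathbf x\mapsto R^L_{\mathbf x}$ is Lipschitz for each $L$.

If $\phi$ vanishes after time $-r$, we may replace $v_0$ by $\mathbb E[v_0|X_{-r}]-\mathbb Ev_0$ in the first derivative. The Cauchy–Schwarz inequality and (F) then give
$$\sigma^2\int_r^\infty(R^L_{\mathbf x})^2\le\operatorname{Var}\big(\mathbb E[v_0|X_{-r}]\big)\le Ce^{-2\kappa_0r}. \tag{9}$$

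If $\phi$ vanishes before time $-r$, we apply (F) to the function $X\mapsto\mathbb E_{-r,X}[v_0W(\phi)]$, which is bounded by $C|\phi|_{L^2}(1+|X|)$. This shows that $R^L_{\mathbf x}$ is Cauchy in $L^2(0,r)$ as $L\to\infty$, uniformly in $\mathbf x$.

In view of (9), $R^L_{\mathbf x}$ converges in $L^2(e^{2\kappa r}dr)$, uniformly in $\mathbf x$. Its limit $R_{\mathbf x}$ is thus uniformly continuous. Integrating the derivative along the segment from $\mathbf x$ to $\mathbf x'$ and letting $L\to\infty$ gives (8).

Finally, the variance in (9) converges to $\mathcal V(0,r)$. Inequality (7) follows from
$$\int_0^\infty R^2e^{2\kappa r}dr=\int_0^\infty R^2+2\kappa\int_0^\infty e^{2\kappa r}\Big(\int_r^\infty R^2\Big)dr .\qquad∎$$

The same integration shows that $\mathcal N$ is Lipschitz for $\|\cdot\|_\kappa$. By Gronwall's lemma, a regime is determined by its past, so $\|\mathbf x_0-\mathbf x_0'\|_\kappa$ is a metric on $\mathcal A_M$. By the Arzelà–Ascoli theorem, $\mathcal A_M$ is compact, and convergence in this metric is locally uniform convergence.

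The set $\mathcal A_M$ also describes transients. Consider a solution of (1)–(2) with finite second moments and with $|x^\alpha(t)|\le M$ for $t\ge t_0$. Redefine $x$ as zero before $t_0$. By (F), $m(t)-\mathcal N(\mathbf x_t)\to0$. Every sequence of translates $x(t_k+\cdot)$ with $t_k\to\infty$ therefore has a subsequence converging locally uniformly to a member of $\mathcal A_M$.

### The number of macroscopic variables

**Theorem 4.** *Assume (F) and constant external inputs. Let $0<\kappa<\kappa_0$, and let $D$ be the largest real root of*
$$2\kappa D\,\Big(1+\tau\kappa\Big(\frac DP-1\Big)\Big)^2=\Gamma_\kappa. \tag{10}$$

*(a) The upper box-counting dimension of $\mathcal A_M$ is at most $D$, and*
$$D\le P+\frac1\kappa\Big(\frac{P^2\,\Gamma_\kappa}{2\tau^2}\Big)^{1/3}.$$

*(b) There is an absolute constant $C_0$ with the following property. For all $\tau,\kappa>0$ and every integer $n\ge1$, some one-population network satisfies these assumptions, has $D\le C_0n$, and has a copy of the $n$-dimensional ball in $\mathcal A_M$.*

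At fixed $M$, the explicit bound tends to $P$ as $\tau\to\infty$. This is the number of equations proposed in [1]. If $D<1$, all regimes are equilibria, because a nonconstant orbit has dimension at least one.

*Proof.* Part (b) is proved in Appendix A. For the explicit bound, note that when $D>P$ the left side of (10) exceeds $2\kappa^3\tau^2(D-P)^3/P^2$.

For the dimension, we may replace $\Gamma_\kappa$ in (10) by any $\Gamma>\Gamma_\kappa$, since the largest root depends continuously on the right side. Then $D>0$, and the bracket in (10) is positive. Put
$$\lambda=\kappa D/P,\qquad g^{-1}=\lambda+\tau^{-1}-\kappa>0 .$$
Equation (10) becomes $g\Gamma/(P\tau^2)=2\lambda/g$.

In this proof we give $\mathbb R^P$ the norm $|\xi|^2=\sum_\alpha\xi_\alpha^2/\sigma_\alpha^2$. Let $\mathbb H$ be the Hilbert space of pairs (present value, history), with squared norm $g|\xi|^2+\|\phi\|_\kappa^2$. It suffices to bound the dimension of $\mathcal A_M$ in $\mathbb H$.

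*Step 1: volumes.* The linearization of (3) along a regime is
$$\tau\dot\phi=-\phi+\mathcal K_t\boldsymbol\phi_t,$$
where $\mathcal K_t$ applies the kernels of Lemma 3 and then the matrix $J$. By (7), the singular values $k_1,\dots,k_P$ of $\mathcal K_t$ satisfy $\sum_i k_i^2\le\gamma_\kappa(t)$.

Let $U_t$ be the solution operator of this linear equation on $\mathbb H$. For $\Phi_t=(\phi(t),\boldsymbol\phi_t)$, differentiation gives
$$\frac12\frac d{dt}\|\Phi_t\|^2=-\kappa\|\Phi_t\|^2+q_t(\Phi_t),$$
$$q_t(\xi,\phi)=b\,g|\xi|^2+\frac g\tau\,\xi\cdot\mathcal K_t\phi,\qquad b=\frac1{2g}+\kappa-\frac1\tau=\lambda-\frac1{2g}.$$
In singular bases of $\mathcal K_t$, the form $q_t$ is a direct sum of zero and the blocks
$$\begin{pmatrix}b&\sqrt g\,k_i/2\tau\\ \sqrt g\,k_i/2\tau&0\end{pmatrix}.$$
Each block has at most one positive eigenvalue. By concavity, the trace of $q_t$ on any subspace is at most
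$$\frac P2\Big(b+\sqrt{b^2+g\gamma_\kappa(t)/(P\tau^2)}\Big).$$

Take $T$ so large that $\int_0^T\gamma_\kappa\le\Gamma T$ on $\mathcal A_M$. By concavity again, the average of this bound over $[0,T]$ is at most
$$\frac P2\Big(b+\sqrt{b^2+2\lambda/g}\Big)=P\lambda=\kappa D .$$
The logarithmic derivative of the volume spanned by $k$ solutions is the trace of $q_t$ on their span, minus $k\kappa$. This follows by differentiating their Gram determinant. Thus $A=e^{\kappa T}U_T$ multiplies volumes of every finite dimension by at most $e^{\kappa DT}$.

*Step 2: coverings.* We use the standard covering argument [12, 13]. Let $V$ be the spectral subspace of $A^*A$ for $(9,\infty)$. The volume bound forces $V$ to be finite-dimensional.

The image of the unit ball of $V$ is an ellipsoid whose semi-axes exceed $3$ and have product at most $e^{\kappa DT}$. By volume comparison, it is covered by at most $e^{\kappa DT}$ balls of radius $3$. On $V^\perp$ the norm of $A$ is at most $3$, and $AV^\perp$ is orthogonal to $AV$. So at most $e^{\kappa DT}$ balls of radius $3\sqrt2$ cover the image of the unit ball of $\mathbb H$.

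By (8) and Gronwall's lemma, $U_T$ approximates the time-$T$ shift on $\mathcal A_M$ up to a uniform error $o(\|\cdot\|)$. For small $\epsilon$, the shift therefore maps the part of $\mathcal A_M$ within $\epsilon$ of a regime into at most $e^{\kappa DT}$ balls of radius $5e^{-\kappa T}\epsilon$. Doubling their radius, we can center these balls on $\mathcal A_M$.

The shift maps $\mathcal A_M$ onto itself, so we can iterate. The dimension is at most $\kappa DT/(\kappa T-\log10)$. Let $T\to\infty$. ∎

### Exact firing-rate equations

The dimension bound leads to an exact closure by leaky integrators. The genericity argument adapts ideas from nonlinear observers [22] and from embeddings by point values [23].

**Theorem 5.** *Under the assumptions of Theorem 4, let $n>2D$ be an integer. For Lebesgue-almost every choice of vectors $c_1,\dots,c_n\in\mathbb R^P$ and time constants $\theta_1,\dots,\theta_n\in(0,1/\kappa)$, define*
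$$y_j=c_j\cdot(h_{\theta_j}*m).$$
*Then $y(0)\in\mathbb R^n$ determines the regime in $\mathcal A_M$. There is a bounded continuous map $S:\mathbb R^n\to\mathbb R^P$ such that every regime in $\mathcal A_M$ satisfies, at all times,*
$$m=S(y),\qquad\theta_j\,\dot y_j=-y_j+c_j\cdot S(y). \tag{11}$$
*For every solution with finite second moments whose current eventually stays in $[-M,M]^P$, we have $m(t)-S(y(t))\to0$.*

*Proof.* For a pair $\mathbf q=(x,x')$ of distinct regimes and $p=(c,z)\in\mathbb R^P\times(\kappa,\infty)$, put
$$f(\mathbf q,p)=c\cdot\int_0^\infty e^{-zr}(m-m')(-r)\,dr .$$
This function is real-analytic in $p$. It does not vanish identically in $p$, because the past of $m$ determines the past of $x$, and hence the regime.

For any two regimes, $|(m-m')(-r)|\le Ce^{\kappa r}\|\mathbf x_0-\mathbf x'_0\|_\kappa$. Consequently $f$ and all its derivatives in $p$ are locally Lipschitz in $(\mathbf q,p)$.

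Call $(p_1,\dots,p_n)$ bad if some $\mathbf q$ satisfies $f(\mathbf q,p_j)=0$ for all $j$. By analyticity, for each $j$ some $p$-derivative $f_j$ of $f$, possibly of order zero, vanishes at $(\mathbf q,p_j)$ while one of its first partial derivatives does not. Near that point, on the zero set of $f_j$, one coordinate of $p_j$ is a Lipschitz function of $\mathbf q$ and of the other $P$ coordinates.

There are countably many choices of derivatives, and for each choice countably many such neighborhoods suffice. The bad set is therefore contained in a countable union of Lipschitz images of bounded subsets of $\mathcal A_M^2\times\mathbb R^{nP}$. Its Hausdorff dimension is at most $2D+nP<n(P+1)$, so it has measure zero.

For the remaining parameters, with $\theta_j=1/z_j$, the map $x\mapsto y(0)$ is continuous and injective on a compact set. Hence $m(0)$ is a continuous function of $y(0)$, which we extend to $S$ by Tietze's theorem. Shift invariance gives (11). The last assertion follows from the convergence of translates noted after Lemma 3. ∎

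### The McKean, Fitzhugh-Nagumo and Hodgkin-Huxley networks

**Proposition 6.** *Take the McKean, Fitzhugh-Nagumo or Hodgkin-Huxley neuron with the parameters of [1], any constant external input, and noise of any intensity $\sigma>0$ in the voltage equation only. Then (F) holds.*

*For Fitzhugh-Nagumo networks there is also an $M$, depending on the network, such that the current of every solution with finite fourth moments eventually stays in $[-M,M]^P$.*

The proof is in Appendix B. Theorems 4 and 5 thus apply to all three models, at every coupling strength and every synaptic time constant. They cover the long-term behavior of all such solutions for Fitzhugh-Nagumo networks, and of the bounded ones for the other two models.

Theorem 1 applies to $\mathcal A_M$ as well. The law of a neuron at time $0$ is a uniform limit of laws that, by Girsanov's theorem, depend continuously on the current in total variation. These laws therefore form a compact set, and $\mathcal A_M$ is admissible.

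The Lyapunov inequality of Appendix B bounds the voltage variance uniformly in $\sigma\le1$. For a common noise level $\sigma$ and fixed $M,J,\tau$, we obtain
$$H(\mathcal A_M)=O(\sigma^{-2/3})\qquad(\sigma\to0).$$
This holds however slowly the neurons forget.

## Discussion

The simplifying effect of noise observed in [1] is a general law for linear exponential synapses. Inequality (4) involves the neuron only through its voltage variance, which can be measured. Additional ionic channels or compartments cannot raise the ceiling on macroscopic entropy unless they raise that variance. The bound also applies when $v$ denotes another finite-variance output of the cell, such as a transmitter concentration.

For the closure problem, Theorem 5 shows what survives when synapses are fast and coupling is strong. Linear filters followed by a static nonlinearity still describe the bounded permanent activity exactly, provided the nonlinearity may depend on several time windows. Theorem 4(b) shows that no number of windows depending on $P$ alone suffices for all neuron models. Proposition 6 also shows that, at positive noise, the stationary response to a constant current is unique. The two branches reported in [1] for weakly noisy Hodgkin-Huxley cells are therefore a finite-time effect.

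These results have limits. They concern the mean-field equations, and they need independent white noise in the input current. The examples proving optimality are constructed for that purpose, and the entropy of a Hodgkin-Huxley network may be far below the bound. The rate $\kappa_0$ is not explicit and may be very small at weak noise, which makes $D$ large.

The function $S$ is obtained by an existence argument and is only known to be continuous. We do not claim that (11) has no other solutions. If a well-posed model is wanted, the same proof gives $m(t)=S_\Delta(y(t-\Delta))$ with $S_\Delta$ continuous, for any delay $\Delta>0$. The corresponding delayed version of (11) has unique solutions by the method of steps.

It remains to determine the true growth of the dimension as $\sigma\to0$ for a fixed biophysical neuron. The logarithmic growth reported for coupled maps [9, 10] is a natural candidate.

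## Appendix A: Networks approaching the bounds

Both constructions use stable, controllable linear systems driven by $x\,dt+\sigma dW$. Such a system satisfies (F) for any $\kappa_0$ smaller than its slowest decay rate.

Indeed, the moment bound is immediate. For $t-s\ge1$, the two laws in (F) are Gaussian with a common covariance, bounded above and below. Put $\theta=e^{-\kappa_0(t-s)}(|X|+|X'|)$. Their means are $O(1+\theta)$ and differ by $O(\theta)$. The difference in (F) is then at most $C(1+\theta^2)\min(1,\theta)\le C(\theta+\theta^2)$. For $t-s\le1$, the moment bound suffices.

### Proof of Theorem 2

Taking $P$ uncoupled copies of a network multiplies both the topological entropy and the signal-to-noise ratio by $P$. We may therefore assume $P=1$. Choose $p>H$ with $2p(1+\tau p)^2<\Gamma$.

We construct a neuron that behaves most of the time as a passive membrane, and occasionally folds the macroscopic trajectory. The folding uses small oscillations along a family of homoclinic orbits, as in [24].

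*The neuron.* For $0<\delta<p/2$ and a smooth compactly supported $\psi:\mathbb R^2\to\mathbb R$, set
$$d\zeta=(-p\zeta+x)\,dt+\sigma dW,\qquad\dot Z_1=-\delta Z_1+\zeta,\qquad\dot Z_2=-2pZ_2+\zeta,$$
and $v=\zeta+\psi(Z)$. In the variables $(v,Z)$ this has the form (1). It satisfies (F), because $(\zeta,Z)$ is a stable controllable linear system and $\psi$ is bounded.

Start from Gaussian laws of $(\zeta,Z)$ with the stationary covariance, which is proportional to $\sigma^2$. The laws keep this form. From now on, $\zeta$ and $Z$ denote their means. Then $m=\zeta+\psi_\sigma(Z)$, where $\psi_\sigma$ is a Gaussian smoothing of $\psi$ that converges to $\psi$ in $C^1$ as $\sigma\to0$.

Take $J=2p(1+\tau p)$, $q=2p+1/\tau$ and $c=J/(\tau(p+q))$. Define $\xi,\eta$ by
$$\zeta=c(\xi-\eta),\qquad x=c\,(2p\xi+(q-p)\eta).$$
The mean-field equations become
$$
\begin{aligned}
\dot\xi&=p\xi+\psi_\sigma(Z),&\dot Z_1&=-\delta Z_1+\zeta,\\
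\dot\eta&=-q\eta+\psi_\sigma(Z),&\dot Z_2&=-2pZ_2+\zeta .
\end{aligned}\tag{12}
$$
We first study (12) with $\psi$ in place of $\psi_\sigma$.

The linear part has eigenvalues $p,-\delta,-2p,-q$. Let $(\xi,w,f)$ be the corresponding coordinates, with $f\in\mathbb R^2$ for the two fast directions. The eigenvector for $-\delta$ is the unit vector $\mathbf e$ along $Z_1$.

*A homoclinic loop.* Choose smooth functions $u_0\le0$ and $u_1$, compactly supported in $(0,d)$ and $(d,2d)$ respectively, with
$$\int e^{-pt}u_0\,dt=-1,\qquad\int e^{-pt}u_1\,dt=1 .$$
Let $y_*$ solve (12) with forcing $u_0(t)$, with $(\xi,w,f)=(e^{pt},0,0)$ for $t\le0$. Then $\xi_*=0$ for $t\ge d$, and $\zeta_*>0$ at all times. For $t\ge d$, the $w$-coordinate of $y_*$ is $w_*e^{-\delta t}$, where $w_*=\int e^{\delta s}\zeta_*(s)\,ds>0$.

The function $\zeta_*$ is Lipschitz uniformly in small $d$, and $\dot Z_{2*}(0)>0$. We can thus fix $d$ so that $\dot Z_{2*}>0$ on $[0,2d]$.

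Choose $t_1>2d$ such that $Z_{2*}(t)<Z_{2*}(0)/2$ for $t\ge t_1$. These choices do not depend on $\delta$. For small $\delta$, we have $\dot Z_{1*}=\zeta_*-\delta Z_{1*}>0$ on $(-\infty,t_1]$. The arc $Z_*((0,2d))$ is therefore disjoint from the closure $\mathcal C$ of the rest of the curve $Z_*$.

The map $(t,w)\mapsto Z_*(t)+(we^{-\delta t},0)$ is a chart on $(0,2d)\times\mathbb R$. Put $a=\delta/p$ and $g=3+2\sin$. In this chart define
$$\psi=\chi(w)\big[u_0(t)+\epsilon\,u_1(t)\,g(w\epsilon^{a-1})\big],$$
and set $\psi=0$ elsewhere. The cutoff $\chi$ equals $1$ near $0$, and its support is so small that $\operatorname{supp}\psi$ misses $\mathcal C$.

The gradient of $\psi$ is bounded uniformly in $\epsilon$. If the term containing $\epsilon$ is omitted, $y_*(t)+we^{-\delta t}\mathbf e$ is an exact solution on $[0,2d]$ for small $w$.

*The return map.* Consider the section
$$Q=\{\xi=1,\ \ 2^a\le w/(w_*\epsilon^a)\le4^a,\ \ |f|\le\epsilon^{3/2}\}.$$
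All estimates below are uniform on $Q$ as $\epsilon\to0$.

An orbit from $(1,w,f)\in Q$ stays within $O(\epsilon^{3/2})$ of $y_*(t)+we^{-\delta t}\mathbf e$ on $[0,d]$. It stays within $O(\epsilon)$ of that curve on $[d,2d]$. On the second interval, its forcing is therefore $\epsilon u_1(t)g_w+O(\epsilon^{1+a})$, where $g_w=g(w\epsilon^{a-1})\in[1,5]$. At time $2d$ the state is $y_*(2d)+o(1)$, and
$$\xi=e^{2pd}\epsilon\,(g_w+o(1)).$$

Now follow the linear flow until $\xi=1$. This happens at time $T=p^{-1}\log(1/\epsilon)+O(1)$. The stable component is $y_*(t)+o(1)$, and it is $o(1)$ after time $T/2$. The unstable component lies on $y_*((-\infty,0])$, and it is $o(1)$ before time $T/2$.

So $Z$ stays within $o(1)$ of $\mathcal C$, where $\psi$ vanishes. The linear flow is thus the true flow on $[2d,T]$. The first return to the part of $\{\xi=1\}$ near $y_*(0)$ occurs at
$$w'=w_*\epsilon^a\,(g_w^a+o(1)),\qquad|f'|=O(\epsilon^2).$$

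The section $Q$ contains $n\ge c'\epsilon^{2a-1}$ disjoint closed slabs across which $g_w$ rises from $1$ to $5$. The return map sends the two $w$-faces of each slab strictly beyond opposite $w$-faces of $Q$, and it satisfies $|f'|<\epsilon^{3/2}$. These strict inequalities persist when $\psi$ is replaced by $\psi_\sigma$, for small $\sigma$.

Any path joining the two $w$-faces of $Q$ then has, in each slab, a subpath whose image is again such a path. By induction and compactness, every bi-infinite sequence of slabs is followed by an orbit.

Let $\Lambda$ be the compact invariant set formed by these orbits. It is a suspension over an extension of the full shift on $n$ symbols. By Abramov's formula [25], the entropy of a suspension is the base entropy divided by the mean return time. With the variational principle, this gives
$$h_{\rm top}(\Lambda)\ge\frac{\log n}{p^{-1}\log(1/\epsilon)+O(1)}\ge p-2\delta-o(1).$$

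*Conclusion.* Let $\mathcal S$ be the family of solutions with means in $\Lambda$. It is admissible, since its initial laws are Gaussian with a fixed nondegenerate covariance and bounded means.

The variables $\zeta$ and $Z$ are stable linear filters of $x=J\nu$. If two activities stay within $\epsilon'$ of each other, the full states are therefore within $C\epsilon'$ after a time depending only on $\epsilon'$. Hence $H(\mathcal S)\ge h_{\rm top}(\Lambda)$.

Finally, as $\sigma\to0$,
$$\operatorname{Var}(v)/\sigma^2\le\frac1{2p}+C|\nabla\psi(Z)|+o(1),$$
with $C$ independent of $\epsilon$. The gradient is nonzero for a time at most $2d$ during each return. Thus
$$\Gamma(\mathcal S)\le\frac{J^2}{2p}+\frac C{\log(1/\epsilon)}+o(1),\qquad\frac{J^2}{2p}=2p(1+\tau p)^2 .$$
Choose $\delta$, then $\epsilon$, then $\sigma$ sufficiently small. ∎

### Proof of Theorem 4(b)

Choose distinct frequencies $\omega_1,\dots,\omega_n\in[-\kappa,\kappa]$, symmetric about zero. Set
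$$B(s)=\prod_{j=1}^n\frac{s-i\omega_j}{s+2\kappa-i\omega_j},\qquad J\hat R(s)=1+\tau s-(1+\tau s+2n\kappa\tau)B(s),$$
with $J=2n\kappa(1+\tau\kappa(n-1))$. At infinity,
$$B=1-2n\kappa/s+2n(n+1)\kappa^2/s^2+O(s^{-3}),$$
and so $\hat R(s)\sim1/s$. The poles of $\hat R$ have real part $-2\kappa$.

A minimal realization of $\hat R$ is a stable controllable linear system. Take its output as $v$, and take as $Z$ a basis of the linear forms that annihilate its input vector. This gives a neuron of the form (1), satisfying (F) with $\kappa_0>\kappa$.

Since $1+\tau s=J\hat R(s)$ at each $s=i\omega_j$, every sufficiently small real combination of the functions $e^{i\omega_jt}$ is a regime. These combinations contain an $n$-dimensional ball.

For a linear neuron, (7) is an equality. By Plancherel's theorem,
$$\Gamma_\kappa=\frac1{2\pi}\int_{\mathbb R}|J\hat R(-\kappa+i\omega)|^2d\omega .$$
On this line $|B|=1$. For $|s|\ge6n\kappa$, we have $B=1-2n\kappa/s+O(n^2\kappa^2/|s|^2)$ with an absolute constant. We also have the identity
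$$J\hat R=-(1+2n\kappa\tau)(B-1)-\tau s\,(B-1+2n\kappa/s).$$
It follows that, on the line,
$$|J\hat R|\le C(1+\tau n\kappa)\min(1,n\kappa/|\omega|).$$
Hence $\Gamma_\kappa\le Cn\kappa(1+\tau n\kappa)^2$. With $P=1$, the left side of (10) is increasing for $D\ge1$, and it exceeds this value at $D=C_0n$ for a large absolute constant $C_0$. ∎

## Appendix B: Forgetting in the three classical models

We prove Proposition 6 by Harris' method, in the form of [26]. Ergodicity of a related Hodgkin-Huxley model, driven by Ornstein–Uhlenbeck input, was studied in [27].

For the McKean and Fitzhugh-Nagumo neurons,
$$F=f(v)-w+I,\qquad\dot w=\epsilon_w(v-aw+b),$$
with $a,\epsilon_w>0$. The function $f$ is locally Lipschitz and satisfies $vf(v)\le C-cv^2$.

For the Hodgkin-Huxley neuron, $Z\in[0,1]^3$, and the positive leak conductance gives $vF\le C-cv^2$.

In all three cases,
$$G_i=b_i(v)-a_i(v)Z_i,$$
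with $a_i,b_i$ smooth and $a_i>0$. Let $X_*$ be the state with $v=0$ and $Z_i=b_i(0)/a_i(0)$. We use two facts:
$$\text{the rates }a_i(0)\text{ are distinct},\qquad\partial_vG_i(X_*)\neq0. \tag{13}$$
They are immediate for the first two models. For Hodgkin-Huxley, the three rates are approximately $0.183$, $4.22$ and $0.117$. The opening and closing rates of each gate have derivatives of opposite signs, which gives the second fact.

*Step 1: moments.* Take $V=1+v^2+w^2/\epsilon_w$ for the first two models, and $V=1+v^2$ for the third. In each case, $V$ is comparable to $1+|X|^2$. Uniformly in $|x|\le M$, the generator $\mathcal L$ satisfies
$$\mathcal LV\le C_1-c_1V,\qquad\mathcal L(V^2)\le C-cV^2 .$$
The constants can be chosen uniformly in $\sigma\le1$. These inequalities give non-explosion and the moment bound in (F).

*Step 2: a minorization for Brownian voltage.* Consider the auxiliary process $v_t=v_0+\sigma W_t$, $\dot Z=G(v,Z)$, and denote its law by $\mathbb Q_X$. Its state at time $1$ is a $C^1$ function of $X$ and of the path $W$. At $(X_*,0)$, the derivative in the direction of a path $\phi$ is
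$$\sigma\Big(\phi(1),\ \Big(\partial_vG_i(X_*)\int_0^1e^{-a_i(0)(1-s)}\phi(s)\,ds\Big)_i\Big).$$
By (13), this linear map is onto.

Choose orthonormal Cameron–Martin paths $\phi_k$ on whose span it is invertible. Write $W=\sum_k\xi_k\phi_k+W^\perp$, with independent Gaussian terms. The path $W^\perp$ is uniformly small with positive probability.

Apply the inverse function theorem in $(\xi_k)$, with $X$ and $W^\perp$ as parameters. It gives a neighborhood $U$ of $X_*$, a uniform probability $\mathfrak m$ on a small ball, and $c>0$ such that
$$\mathbb Q_X\big(X_1\in A,\ \sup_{[0,1]}|W|\le1\big)\ge c\,\mathfrak m(A)\qquad(X\in U).$$

Now start from the compact set $\{V\le4C_1/c_1\}$. Bring $v$ linearly to $0$ in unit time, and hold it there. For a large fixed $T$, this drives every such state into a compact subset of $U$ at time $T-1$. These voltage paths form a compact family, so thin tubes around them have probability bounded below.

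Hence, for some $L$ and $c'>0$,
$$\mathbb Q_X\big(X_T\in A,\ \sup_{[0,T]}|v|\le L\big)\ge c'\,\mathfrak m(A)\qquad\text{whenever }V(X)\le4C_1/c_1 .$$

*Step 3: transfer to the neuron.* On the event $\sup_{[0,T]}|v|\le L$, the drift $F+x$ is bounded. Girsanov's theorem, applied up to the exit time, and the Cauchy–Schwarz inequality give
$$\mathbb P_X(X_T\in A)\ge c''\,\mathfrak m(A)^2,$$
uniformly in $|x|\le M$.

For any set $A$, either $A$ or its complement has $\mathfrak m$-measure at least $1/2$. Two neurons started in $\{V\le4C_1/c_1\}$ therefore have laws at time $T$ whose total variation distance is at most $1-\varepsilon$, where $\varepsilon=c''/4$.

*Step 4: contraction.* Put $\varrho=e^{-c_1T}$, $K=(1-\varrho)C_1/c_1$ and $\beta=\varepsilon/2K$. By Step 1, $\mathbb E_XV(X_T)\le\varrho V(X)+K$. Write $s=V(X)+V(X')$, and define
$$d(X,X')=(2+\beta s)\mathbf 1_{X\ne X'} .$$
Couple the two laws at time $T$ maximally.

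- If $s\le4C_1/c_1$, the expected value of $d$ is at most $2-\varepsilon+\beta\varrho s$.
- If $s>4C_1/c_1$, it is at most $2+\beta s(1+\varrho)/2$.

In both cases it is at most a fixed fraction, smaller than one, of $d(X,X')$. The constants do not depend on the current or on the starting time. Iterating this contraction, and using Step 1 on the last incomplete interval, proves (F).

*Step 5: boundedness of Fitzhugh-Nagumo networks.* Let $\mathcal W=|\nu|^2+\sum_\alpha\mathbb EV(X^\alpha)$. By Young's inequality, the coupling terms in $\dot{\mathcal W}$ are at most
$$\tau^{-1}|\nu|^2+C\sum_\alpha\mathbb E(v^\alpha)^2 .$$
They are absorbed by the dissipative terms $-2\tau^{-1}|\nu|^2$ and $-\frac23\sum_\alpha\mathbb E(v^\alpha)^4$. Thus $\dot{\mathcal W}\le C-c\mathcal W$, and $x=J\nu$ eventually obeys a bound independent of the solution. ∎
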